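\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\def\P{\mathbb{P}}\def\E{\mathbb{E}}\def\I{\mathbb{I}}
\def\D{\mathcal{D}}\def\T{\mathcal{T}}\def\vol{\mathrm{vol}}\def\Rh{\widehat{R}}
\newcommand{\av}[1]{\langle #1\rangle_Q}

\title{Likelihood-Free Frequentist Inference on Demand:\\
Finite-Simulation Validity at the Minimax Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model can be simulated but its likelihood cannot be evaluated, confidence sets must be calibrated from a finite number $B$ of simulator calls. The likelihood-free frequentist inference (LF2I) framework of Dalmasso et al.\ does this by quantile regression and is valid as $B\to\infty$. If the null distribution of the test statistic is $\beta$-H\"older in a $d$-dimensional parameter, its guarantee is a coverage error of order $B^{-\beta/(2\beta+d)}$, of either sign. We give a calibration that (i) has at least nominal coverage at every parameter value and every budget, and (ii) runs a simulation only when an observed data set requires it. For $m$ data sets sharing an expected budget $B$, and under regularity conditions, the over-coverage, loss of power and excess volume are at most of order
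\[
\min\big\{(m/B)^{\beta/(\beta+d-\nu)},\ B^{-\beta/(\beta+d)}\big\},\qquad \nu=\min(\beta/2,1).
\]
We prove a matching lower bound for all $B$ and $m$, against all sequential procedures and with no logarithmic gap. For one data set, the new rate is polynomially faster than that of any method that simulates before seeing the data.
\end{abstract}

\section{Introduction}

A scientific measurement is usually reported as a confidence set. In many fields the only link between the parameter $\theta$ and the data is a stochastic simulator $F_\theta$.\footnote{\textbf{Notation.} The parameter space is $\Theta=[0,1]^d$, with maximum norm $\|\cdot\|$ and Lebesgue measure $\vol$. One \emph{call} at $\theta$ returns an independent data set $\D\sim F_\theta$ of the observed sample size, which may be one. A fixed data set is written $D$. Our $B$ is the calibration budget $B'$ of \cite{lf2i}. We write $x\wedge y=\min(x,y)$.} The null distribution of a test statistic must then be learned from simulations, at a continuum of parameter values.

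Dalmasso, Masserano, Zhao, Izbicki and Lee \cite{lf2i} learn all critical values with one quantile regression, in a framework they call LF2I. Their Theorem~1 shows that the type I error at each parameter value tends to the nominal level $\alpha\in(0,1)$ as $B\to\infty$. Their Theorem~2 bounds the error by $O_P(B^{-r})$ if the regression converges at rate $B^{-r}$. For null distributions that are $\beta$-H\"older in $\theta$, the best such exponent is $r=\beta/(2\beta+d)$ \cite{stone}. More recently, Tang and Allen \cite{recap} bounded the coverage averaged over the simulations. For $\beta\le1$, balancing the terms of their bound gives an error of order $B^{-\beta/(\beta+d)}$. Both methods are \emph{amortized}: the simulations are made before the data are seen, and each data set is then processed separately. We consider two questions.

\medskip\noindent\textbf{i)} Suppose we insist that
\begin{equation}\label{eq:valid}
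\P_\theta\big(\theta\in\Rh(\D)\big)\ge1-\alpha\quad\text{for every }\theta\in\Theta\text{ and every budget},
\end{equation}
where the probability is over the data and the simulations, as for a Monte Carlo test. How much larger than the exactly calibrated set must $\Rh$ be?

\medskip\noindent\textbf{ii)} An experiment may produce one data set, while a survey produces millions. How much is gained by letting $m$ observed data sets steer the simulator, and for which $m$ does the gain disappear?

\paragraph{Novelty and significance} We answer both questions up to constants. The minimax excess volume under \eqref{eq:valid} is of order
\begin{equation}\label{eq:rate}
\rho(B,m):=\min\Big\{\Big(\frac mB\Big)^{\frac{\beta}{\beta+d-\nu}},\ B^{-\frac{\beta}{\beta+d}}\Big\},\qquad \nu:=\min(\beta/2,1).
\end{equation}
Theorem~\ref{thm:main} attains this rate and Theorem~\ref{thm:lower} shows that it cannot be improved. For $m=1$ the exponent is $2\beta/(\beta+2d)$ when $\beta\le2$, and $\beta/(\beta+d-1)$ when $\beta\ge2$. For example, with $d=1$ and $\beta=2$, the LF2I guarantee is $B^{-2/5}$, no amortized method can do better than $B^{-2/3}$, and we obtain $B^{-1}$. The main new content is the first branch of \eqref{eq:rate} and the lower bound for all $m$. Section~\ref{sec:related} gives the sources of the ideas we use.

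The construction has three parts.

\medskip\noindent\textbf{i) A virtual bank} (Section~\ref{sec:bank}) specifies simulations on a fixed grid. The confidence set is a function of the data and this bank.

\medskip\noindent\textbf{ii) A symmetric sequential test} (Section~\ref{sec:sign}) decides each $\theta$ from as few rows of the bank as it needs. Symmetry makes its false inclusions and false exclusions cancel to first order.

\medskip\noindent\textbf{iii) On-demand evaluation} (Section~\ref{sec:lazy}) simulates only the rows that some test reads. For small $m$, most of the bank is never simulated.

\section{Monte Carlo Inference in a Traditional Setting}

\paragraph{The oracle confidence set} Fix a jointly measurable statistic $\lambda(D;\theta)$ whose small values are evidence against $\theta$. It may have been learned from separate simulations. Let
\[
F(t|\theta):=\P_{\D|\theta}\big(\lambda(\D;\theta)\le t\big),\qquad p(D;\theta):=F\big(\lambda(D;\theta)\,|\,\theta\big).
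\]
If $F(\cdot|\theta)$ is continuous, then $p(\D;\theta)$ is uniform under $\theta$. The \emph{oracle set} $R^*(D):=\{\theta:p(D;\theta)>\alpha\}$ then has coverage exactly $1-\alpha$. Correct coverage alone is trivial to obtain by returning $\Theta$ or $\emptyset$ at random, so we also compare power and volume with those of $R^*$.

\paragraph{Monte Carlo tests} To test one value $\theta_0$, simulate $N$ statistics at $\theta_0$ and reject if the observed statistic is below the $\alpha(N+1)$-th smallest, where $\alpha(N+1)$ is an integer \cite{dwass}. This is the oracle test at a random level with mean $\alpha$ and variance $O(1/N)$. The mean gives validity. The loss of power is of the order of the variance, rather than the standard deviation \cite{jockel,hall}. Our aim is to keep this structure while interpolating across $\Theta$ and stopping early.

\section{Calibration via On-Demand Simulation}

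The method takes smoothness parameters $\beta,L>0$, a side length $h$ with $1/h\in\mathbb N$, and an integer $K\ge0$. Put $N:=3^K$, $q:=\lceil\beta\rceil-1$ and $J:=(q+1)^d$.

\subsection{A Virtual Bank across the Parameter Space}\label{sec:bank}

Partition $\Theta$ into $h^{-d}$ cubes of side $h$. In a cube $Q$ with center $\theta_Q$, let $\vartheta_1,\dots,\vartheta_J$ be the centers of the $J$ congruent subcubes. Let $w_1,\dots,w_J$ be the tensor-product Lagrange polynomials for these nodes. They reproduce all polynomials of degree at most $q$, and $\Lambda:=\sup_{\theta\in Q}\sum_l|w_l(\theta)|$ depends only on $q$ and $d$. Define
\begin{equation}\label{eq:const}
b:=(1+\Lambda)d^qLh^\beta,\qquad \sigma^2:=\frac{18\Lambda^2}{N},\qquad \delta:=b+\frac{\sigma^2}{\alpha},\qquad a:=\alpha-\delta .
\end{equation}
If $\delta>\alpha/2$, we return $\Theta$ without simulating. Otherwise the bank $\T$ has $N$ rows per cube. Row $i$ of $Q$ is $(\lambda_{i1},\dots,\lambda_{iJ},U_i)$, where $\lambda_{il}=\lambda(\D_{il};\vartheta_l)$ with $\D_{il}\sim F_{\vartheta_l}$, and $U_i$ is uniform on $[-\Lambda,\Lambda]$. All entries are independent of each other and of the observed data. A row costs $J$ calls.

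\subsection{A Symmetric Sequential Test}\label{sec:sign}

For a data set $D$ and $\theta\in Q$, convert each row of $Q$ into a sign:
\begin{equation}\label{eq:sign}
\xi_i(D;\theta):=\begin{cases}+1&\text{if }\ U_i\le\sum_{l=1}^Jw_l(\theta)\big\{\I(\lambda_{il}\le\lambda(D;\theta))-a\big\},\\ -1&\text{otherwise.}\end{cases}
\end{equation}
The law of a sign is determined by its mean. The simulator therefore affects the test only through the interpolated p-value, even though some weights may be negative.

Let $S_k(D;\theta):=\sum_{i\le3^k}\xi_i(D;\theta)$. The pair $(D,\theta)$ is \emph{decided} at the first stage $k\in\{0,\dots,K\}$ at which
\begin{equation}\label{eq:stop}
|S_k(D;\theta)|>(K-k)\,3^{k/2}.
\end{equation}
This happens by stage $K$, because $3^K$ is odd. We put $\theta\in\Rh(D)$ if and only if $S_k(D;\theta)>0$ at that stage.

\subsection{Constructing Confidence Sets for Several Data Sets}\label{sec:lazy}

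Algorithm~\ref{alg} evaluates $\Rh$ on $m$ data sets in $K+1$ batches. Its output is the same as if the whole bank had been simulated in advance. Hence $\Rh(D_j)$ does not depend on the other data sets, and stored rows can be reused for later data. We count simulator calls only. The check in line~4 uses $\lambda$ and the stored rows, and needs no calls.

\begin{algorithm}[t]
\caption{Construct $(1-\alpha)$ confidence sets with on-demand simulation}\label{alg}
\textbf{Input:} simulator; statistic $\lambda$; data sets $D_1,\dots,D_m$; $\alpha,\beta,L,h,K$\\
\textbf{Output:} $\Rh(D_1),\dots,\Rh(D_m)$
\begin{algorithmic}[1]
\State Compute \eqref{eq:const}. If $\delta>\alpha/2$, return $\Theta$ for every data set
\For{$k=0,\dots,K$}
\For{each cube $Q$}
\If{some pair $(D_j,\theta)$ with $\theta\in Q$ is undecided}
\State Simulate rows of $Q$ until it has $3^k$ of them
\State Decide the undecided pairs in $Q$ that satisfy \eqref{eq:stop}
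\EndIf
\EndFor
\EndFor
\State \textbf{return} for each $j$ the set of $\theta$ decided with a positive sum
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

Below, $\P_\theta$ and $\E_\theta$ integrate over $\D\sim F_\theta$ and the bank, $\P_{\D|\theta}$ over $\D$ only, and $\P_\T$ over the bank only. Positive constants $c,C$ depend only on $\alpha,\beta,d,L$ and the constant $M$ of Section~\ref{sec:power}. All proofs are in the appendices.

\subsection{Validity}

\begin{Assumption}[Smooth null distributions]\label{a:smooth}
For every $\theta$, $F(\cdot|\theta)$ is continuous. For every $t$, $F(t|\cdot)$ is $q$ times continuously differentiable, and its partial derivatives of order $q$ are $(\beta-q)$-H\"older with constant $L$.
\end{Assumption}

Under this assumption the test behaves like the oracle test at a random level.

\begin{prop}[Random level]\label{prop:level}
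Let Assumption~\ref{a:smooth} hold and $\delta\le\alpha/2$. There is a symmetric random variable $T$ with $\E T^2\le\sigma^2$, whose law depends only on $K$ and $\Lambda$, such that for all $D$ and $\theta$,
\[
\P\big(p(D;\theta)\le a-b+T\big)\le\P_\T\big(\theta\notin\Rh(D)\big)\le\P\big(p(D;\theta)\le a+b+T\big).
\]
\end{prop}

\begin{thm}\label{thm:valid}
Let Assumption~\ref{a:smooth} hold and $\delta\le\alpha/2$. For every $\theta\in\Theta$,
\[
1-\alpha\le\P_\theta\big(\theta\in\Rh(\D)\big)\le1-\alpha+2b+\frac{\sigma^2}{\alpha(1-\alpha)} .
\]
The coverage given the bank satisfies $\E_\T\big|\P_{\D|\theta}(\theta\in\Rh(\D))-(1-\alpha)\big|\le4\delta+2\sigma$.
\end{thm}

Since $\Rh=\Theta$ when $\delta>\alpha/2$, property \eqref{eq:valid} holds for every choice of $h$ and $K$.

\subsection{Power and Simulation Cost}\label{sec:power}

For a true value $\theta^*$ and a probability measure $G$ on $\Theta$, the oracle's \emph{power curve} is
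\[
\Pi_{\theta^*,G}(u):=\int\P_{\D|\theta^*}\big(p(\D;\theta)\le u\big)\,dG(\theta),\qquad u\in\mathbb R .
\]
If $G$ is a point mass at $\theta_0$, this is the power of the level-$u$ oracle test of $\theta_0$. If $G=\vol$, it is one minus the expected volume of the level-$u$ oracle set. Call a curve $\Pi$ \emph{$M$-regular} if, for some $s\in[0,M]$,
\begin{equation}\label{eq:regular}
|\Pi(u)-\Pi(\alpha)-s(u-\alpha)|\le M(u-\alpha)^2\quad\text{for all }u\in\mathbb R .
\end{equation}
Since $\Pi$ is bounded, this holds for some $M$ whenever $\Pi$ is twice differentiable at $\alpha$.

\begin{Assumption}[Regular volume curve]\label{a:curve}
For every $\theta^*$, the curve $\Pi_{\theta^*,\vol}$ is $M$-regular.
\end{Assumption}

\begin{Assumption}[Continuous p-value function]\label{a:pval}
For all $D,\theta,\theta'$, we have $|p(D;\theta)-p(D;\theta')|\le M\|\theta-\theta'\|^{\beta\wedge1}$.
\end{Assumption}

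Given Assumption~\ref{a:smooth}, Assumption~\ref{a:pval} holds for some $M$ if $\lambda(D;\cdot)$ and $F(\cdot|\theta)$ are uniformly Lipschitz.

\begin{thm}\label{thm:cost}
Let Assumption~\ref{a:smooth} hold and $\delta\le\alpha/2$.
\begin{enumerate}
\item[(a)] If $\Pi_{\theta^*,G}$ is $M$-regular, then
$\big|\int\P_{\theta^*}(\theta\notin\Rh(\D))\,dG(\theta)-\Pi_{\theta^*,G}(\alpha)\big|\le5M\delta$.
\item[(b)] Let Assumptions~\ref{a:curve} and \ref{a:pval} hold, and let $\D_j\sim F_{\theta_j^*}$ for arbitrary $\theta_1^*,\dots,\theta_m^*$. The expected number of calls of Algorithm~\ref{alg} is at most
\[
Ch^{-d}\min\big\{N,\ m\,(Nh^{\beta\wedge1}+\sqrt N)\big\}.
\]
\end{enumerate}
\end{thm}

To read (b), note that a cube needs all its rows only if it meets a layer of width about $N^{-1/2}$ around the boundary of an oracle set. With $N\asymp h^{-\beta}$, this layer is thicker than a cube when $\beta<2$ and thinner when $\beta>2$. This accounts for the form of $\nu$ in our main result.

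\begin{thm}[Main theorem]\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:pval} hold, let $B,m\ge1$, and let $\rho=\rho(B,m)$. There are $h$ and $K$, depending only on $B,m,\alpha,\beta,d,L,M$, such that Algorithm~\ref{alg} makes at most $B$ calls in expectation, whatever $\theta_1^*,\dots,\theta_m^*$ are, and for every $\theta^*\in\Theta$,
\begin{gather*}
1-\alpha\le\P_{\theta^*}\big(\theta^*\in\Rh(\D)\big)\le1-\alpha+C\rho,\\
\big|\E_{\theta^*}\vol(\Rh(\D))-\E_{\theta^*}\vol(R^*(\D))\big|\le C\rho .
\end{gather*}
The power of the test of $\theta_0$ against $\theta^*$ is within $C\rho$ of the oracle's whenever the corresponding power curve is $M$-regular.
\end{thm}

The budget can be made deterministic if the boundary layer is thin for each data set, and not only on average.

\begin{Corollary}[Fixed budget]\label{cor:cap}
Suppose in addition that
\begin{equation}\label{eq:margin}
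\vol\{\theta:|p(D;\theta)-\alpha|\le t\}\le4Mt\quad\text{for all }D\text{ and }t>0 .
\end{equation}
Modify Algorithm~\ref{alg} to stop and return $\Theta$ if it would exceed $B$ calls. Then Theorem~\ref{thm:main} holds with $\rho+(\log B)/B$ in place of $\rho$. This is $O(\rho)$ unless $d=1$ and $\beta\ge2$.
\end{Corollary}

Theorem~2 of \cite{lf2i} measures the coverage error conditionally on the calibration sample. A second tuning improves the rate in that sense too, when we condition on the whole virtual bank.

\begin{Corollary}[Conditional error]\label{cor:cond}
Let Assumptions~\ref{a:smooth}--\ref{a:pval} hold and $m=1$. There are $h$ and $K$ such that Algorithm~\ref{alg} makes at most $B$ calls in expectation, satisfies \eqref{eq:valid}, and for every $\theta$,
\[
\E_\T\big|\P_{\D|\theta}(\theta\in\Rh(\D))-(1-\alpha)\big|\le CB^{-\beta/(2\beta+d-\beta\wedge1)} .
\]
\end{Corollary}

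\subsection{Optimality}

A \emph{sequential procedure} receives $D_1,\dots,D_m$ and calls the simulator at parameter values of its choice. Each choice may depend on the observed data, all earlier simulated data sets, and auxiliary randomness. The procedure stops almost surely and returns jointly measurable sets $\Rh_1,\dots,\Rh_m$. It knows $\lambda$ but need not use it.

The procedure \emph{under-covers by at most $\tau$} if $\P(\theta\in\Rh_j)\ge1-\alpha-\tau$ when $\D_j\sim F_\theta$. This is required for every simulator satisfying Assumption~\ref{a:smooth}, every $j$ and $\theta$, and all fixed values of the other data sets. Algorithm~\ref{alg} has this property with $\tau=0$.

\begin{thm}\label{thm:lower}
There are a statistic $\lambda$, a simulator $F^0$ satisfying Assumptions~\ref{a:smooth}--\ref{a:pval} and \eqref{eq:margin} with $M=M(\alpha)$, and $c>0$ such that the following holds for all $B,m\ge1$. Suppose a sequential procedure under-covers by at most $c\rho(B,m)$. Suppose that, under $F^0$, it makes at most $B$ calls in expectation for independent $\D_j\sim F^0_{\theta_j^*}$ and all $\theta_1^*,\dots,\theta_m^*$. Then, under $F^0$, for some $j$ and some $\theta_1^*,\dots,\theta_m^*$,
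\[
\E\,\vol(\Rh_j)-\E\,\vol(R^*(\D_j))\ge c\,\rho(B,m).
\]
\end{thm}

An amortized method with budget $B$ is a sequential procedure for every $m$. Taking $m\ge B$ gives the following.

\begin{Corollary}[Cost of amortization]\label{cor:amort}
For this $\lambda$, no amortized method with budget $B$ can keep both its under-coverage and its excess expected volume below $cB^{-\beta/(\beta+d)}$.
\end{Corollary}

Simulating our whole bank in advance attains this last rate. The two branches of \eqref{eq:rate} cross at $m^*=B^{\nu/(\beta+d)}$. Amortization is therefore rate-optimal exactly when $m\gtrsim m^*$.

\section{Handling Nuisance Parameters}

Suppose that only $\varphi(\theta)$ is of interest, for some function $\varphi$. Because \eqref{eq:valid} holds at every point of $\Theta$, and not only on a grid, the projection $\varphi(\Rh(\D))$ has coverage at least $1-\alpha$ for all values of the nuisance parameters. Likewise, rejecting a composite null $\Theta_0$ when $\Rh(\D)\cap\Theta_0=\emptyset$ has type I error at most $\alpha$ at every budget. The corresponding result in \cite[Theorem~8]{lf2i} is asymptotic. We make no claim about the power of these projected tests.

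\section{Examples}

Table~\ref{tab} lists some exponents. For a concrete model, let $d=1$, $X\sim N(\theta,v(\theta)^2)$ with $v$ positive and smooth, and $\lambda(x;\theta)=-|x-\theta|$. Then $F(t|\theta)=2\Phi(t/v(\theta))$ for $t\le0$, where $\Phi$ is the standard normal distribution function. Its second $\theta$-derivative is bounded uniformly in $t$. The p-value $2\Phi(-|x-\theta|/v(\theta))$ is Lipschitz in $\theta$ uniformly in $x$, and the power curves are uniformly smooth near $\alpha$. Theorem~\ref{thm:main} thus applies with $\beta=2$ and gives $\rho(B,1)=1/B$. The whole confidence set is calibrated with the same order of loss as one fixed-size Monte Carlo test that spends all $B$ calls at a single point.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc|c}
$(\beta,d)$&LF2I guarantee&Best amortized&Theorem~\ref{thm:main}, $m=1$&Threshold $m^*$\\\hline
$(1,1)$&$B^{-1/3}$&$B^{-1/2}$&$B^{-2/3}$&$B^{1/4}$\\
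$(2,1)$&$B^{-2/5}$&$B^{-2/3}$&$B^{-1}$&$B^{1/3}$\\
$(2,2)$&$B^{-1/3}$&$B^{-1/2}$&$B^{-2/3}$&$B^{1/4}$\\
$(2,4)$&$B^{-1/4}$&$B^{-1/3}$&$B^{-2/5}$&$B^{1/6}$
\end{tabular}
\caption{\textbf{Rates in the number of calibration simulations.} The LF2I column is a coverage error of either sign. The next two columns are attained with no under-coverage.}\label{tab}
\end{table}

\section{Conclusions and Discussion}

\paragraph{Validity} Assumption~\ref{a:smooth} alone gives coverage at every parameter value and every budget. The guarantee \eqref{eq:valid} averages over the simulations and requires known $(\beta,L)$. Some prior restriction of this kind is unavoidable; see \cite{lei,zhao} for related impossibility results. If the true constant is $L'>L$, the proof of Theorem~\ref{thm:valid} bounds the under-coverage by $b(L'-L)/L$.

\paragraph{Power} Our comparison is with the exactly calibrated version of a given statistic. The error made in learning that statistic, studied in \cite[Section~4.3]{lf2i}, is separate.

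\paragraph{Cost} The faster branch of \eqref{eq:rate} needs access to the simulator after the data arrive. We have not optimized constants, which grow quickly with $d$ when $\beta>1$. We have not bounded the numerical work of searching a cube for undecided values, and we report no experiments.

\subsection{Related Work}\label{sec:related}

\paragraph{Calibration of likelihood-free confidence sets} Besides \cite{lf2i}, the closest work is \cite{recap}, whose Theorem~1 and Corollary~1 yield the exponent of our amortized branch for coverage when $\beta\le1$. Tree-based conformal calibration \cite{trust} gives finite-simulation coverage on average over a cell, and pointwise coverage asymptotically. Zhao \cite{zhao} gives adaptive designs and lower bounds for a critical value maximized over nuisance parameters, with validity holding with high probability. There the simulations are independent of the observed data. Glazer and Stark \cite{glazer} reuse random numbers across parameter values, which our access model does not allow. For prediction sets, coverage errors conditional on the calibration sample are bounded at the regression rate in \cite{conrad,ohn}, and \cite{ohn} proves that rate minimax.

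\paragraph{Sequential Monte Carlo tests} Early stopping for a single hypothesis is studied in \cite{besag,gandy}, and stochastic approximation of interval endpoints in \cite{garthwaite}. The random-level view is classical \cite{jockel,hall}. Our boundary \eqref{eq:stop} narrows near the horizon in the manner of Lai \cite{lai}. Turning a bounded unbiased estimate into a coin, as in \eqref{eq:sign}, is a standard simulation device \cite{latus}.

\paragraph{Active learning} Simulating near the boundary of a confidence region was proposed in \cite{bryan} and \cite[Section~9.2]{tomaselli}. Minimax rates for active classification are given in \cite{castro,minsker,locatelli}. The exponent in Corollary~\ref{cor:cond} is the accuracy exponent of \cite{minsker,locatelli} for margin parameter one. That literature imposes no coverage constraint. Enlarging an estimated level set by its error bound would cost the rate in Corollary~\ref{cor:cond}, which is polynomially slower than $\rho(B,1)$.

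\paragraph{Lower bounds} Our proof uses the Neyman--Pearson decomposition of excess volume, as in \cite[Lemma~3.1]{ohn}. It also uses a Hellinger change-of-expectation inequality of the type applied to bias--variance trade-offs in \cite{derumigny}.

\appendix

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
On a cube $Q$, the function $F(t|\cdot)$ differs from its degree-$q$ Taylor polynomial at $\theta_Q$ by at most $d^qLh^\beta$. The weights reproduce that polynomial, so $|\sum_lw_l(\theta)F(t|\vartheta_l)-F(t|\theta)|\le b$ for $\theta\in Q$.

Fix $D$ and $\theta\in Q$. The sum in \eqref{eq:sign} lies in $[-\Lambda,\Lambda]$, and $\sum_lw_l=1$. Hence the signs are i.i.d.\ with mean $\mu(D;\theta)/\Lambda$, where
\begin{equation}\label{eq:mu}
\mu(D;\theta):=\sum_lw_l(\theta)F\big(\lambda(D;\theta)|\vartheta_l\big)-a,\qquad|\mu(D;\theta)-p(D;\theta)+a|\le b .
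\end{equation}

Let $\Psi(z)$ be the probability that rule \eqref{eq:stop} stops with a negative sum when the signs have mean $z\in[-1,1]$. It is a polynomial in $z$ with $\Psi(-1)=1$. Flipping all signs gives $\Psi(z)+\Psi(-z)=1$.

The function $\Psi$ is also nonincreasing. To see this, couple the signs monotonically in $z$. If a path stops above the upper boundary at stage $k$, any higher path avoids the lower boundary up to stage $k$ and crosses the upper one by then. It follows that $\Psi(z)=\P(T_0\ge z)$ for a continuous symmetric variable $T_0$ on $[-1,1]$.

For $z\ge0$, a union bound and Hoeffding's inequality give
\[
\Psi(z)\le\sum_{k=0}^K\exp\Big\{-\tfrac12\big(K-k+3^{k/2}z\big)^2\Big\}\le\sum_{k=0}^Ke^{-(K-k)^2/2}\,e^{-3^kz^2/2}.
\]
Therefore
\[
\E T_0^2=4\int_0^1z\Psi(z)\,dz\le4\sum_{k=0}^K3^{-k}e^{-(K-k)^2/2}\le\frac4N\sum_{i\ge0}3^ie^{-i^2/2}\le\frac{18}N,
\]
since the last series is less than $4.4$. With $T:=\Lambda T_0$ we have $\P_\T(\theta\notin\Rh(D))=\P(T\ge\mu(D;\theta))$. Now apply \eqref{eq:mu}.
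\end{proof}

From here on, $T$ is independent of $\D$.

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Under $\theta$, the variable $p=p(\D;\theta)$ is uniform, so $u\wedge1\le\P(p\le u)\le u_+$ for all real $u$. We use $\E T=0$ and the inequality $(y-x)_+\le y^2/(4x)$ for $x>0$. Put $x=a+b=\alpha-\sigma^2/\alpha\ge\alpha/2$. By Proposition~\ref{prop:level},
\[
\P_\theta(\theta\notin\Rh)\le\E(x+T)_+=x+\E(-T-x)_+\le\alpha-\frac{\sigma^2}\alpha+\frac{\sigma^2}{2\alpha}\le\alpha .
\]
In the other direction, with $x'=a-b\le\alpha$,
\[
\P_\theta(\theta\notin\Rh)\ge x'-\E\big(T-(1-x')\big)_+\ge\alpha-2b-\frac{\sigma^2}\alpha-\frac{\sigma^2}{4(1-\alpha)}\ge\alpha-2b-\frac{\sigma^2}{\alpha(1-\alpha)} .
\]
Finally, $|a\pm b-\alpha|\le2\delta$. By Proposition~\ref{prop:level}, $\Rh(\D)$ and $R^*(\D)$ disagree about $\theta$ with probability at most $\P(|p-\alpha|\le2\delta+|T|)\le4\delta+2\sigma$. Since $R^*$ has coverage $1-\alpha$, the last claim follows.
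\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
(a) Write $\Pi=\Pi_{\theta^*,G}$. By Proposition~\ref{prop:level} and Fubini's theorem, the integral lies between $\E\Pi(a-b+T)$ and $\E\Pi(a+b+T)$. By \eqref{eq:regular} and $\E T=0$, each is within $M(2\delta+4\delta^2+\sigma^2)\le5M\delta$ of $\Pi(\alpha)$.

(b) The whole bank costs $JNh^{-d}$ calls. The cost of $m$ data sets is also at most the sum of their separate costs. It therefore suffices to treat one data set. Assumption~\ref{a:curve} gives
\begin{equation}\label{eq:avmargin}
\E\,\vol\{\theta:|p(\D;\theta)-\alpha|\le t\}\le4Mt
\end{equation}
for $t\le1$. The left side is constant for $t\ge1$, so \eqref{eq:avmargin} holds for all $t>0$.

We first control all the tests in a cube simultaneously. The event $\{\xi_i(D;\theta)=1\}$ says that row $i$ lies in a member of the class $\mathcal A$ of sets
\[
\Big\{(y,u)\in\mathbb R^J\times\mathbb R:\ u\le v_0+\sum_lv_l\,\I(y_l\le t)\Big\},\qquad t\in\mathbb R,\ v\in\mathbb R^{J+1}.
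\]
On $n$ points, varying $t$ produces at most $Jn+1$ arrays of indicators. For each array, the sets are half-spaces in $\mathbb R^{J+1}$ and pick out at most $(n+1)^{J+2}$ subsets. So the VC dimension $V$ of $\mathcal A$ is bounded in terms of $J$.

Let $P$ be the law of a row and $P_n$ the empirical law of $n$ rows. The supremum $\sup_{\mathcal A}|P_n-P|$ may be restricted to rational $(t,v)$. Its mean is at most an absolute constant times $\sqrt{V/n}$ \cite[Theorem~8.3.23]{vershynin}. By the bounded differences inequality, it exceeds its mean by more than $y$ with probability at most $e^{-2ny^2}$.

Let $\Gamma_{Q,k}$ be twice this supremum for the first $3^k$ rows of $Q$. It is independent of $\D$. It is stochastically dominated by $3^{-k/2}Z$, for a variable $Z\ge0$ with finite mean whose law depends only on $J$. Moreover,
\[
\big|3^{-k}S_k(D;\theta)-\mu(D;\theta)/\Lambda\big|\le\Gamma_{Q,k}\quad\text{for all }D\text{ and all }\theta\in Q .
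\]

Let $E_{Q,k}$ be the event that some point of $Q$ is undecided after stage $k$. It is a projection of a measurable set, hence measurable after completion. On this event, \eqref{eq:stop}, \eqref{eq:mu} and Assumption~\ref{a:pval} imply that \emph{every} $\theta\in Q$ satisfies
\[
|p(\D;\theta)-\alpha|\le\zeta+\Lambda\big\{(K-k)3^{-k/2}+\Gamma_{Q,k}\big\},\qquad\zeta:=2\delta+Mh^{\beta\wedge1}.
\]
Take probabilities, and replace $\Gamma_{Q,k}$ by $3^{-k/2}Z$ with $Z$ independent of $\D$. Average over $\theta\in Q$, sum over $Q$, and apply \eqref{eq:avmargin} given $Z$. This yields
\[
\sum_Q\P(E_{Q,k})\le4Mh^{-d}\big\{\zeta+\Lambda3^{-k/2}(K-k+\E Z)\big\}.
\]
The expected number of calls is thus at most
\[
Jh^{-d}+J\sum_{k<K}3^{k+1}\sum_Q\P(E_{Q,k})\le Ch^{-d}\big(N\zeta+\sqrt N\big),
\]
because $\sum_{k<K}3^{k/2}(K-k+\E Z)\le C3^{K/2}$. By \eqref{eq:const}, $N\zeta\le C(1+Nh^{\beta\wedge1})$, which finishes the proof.
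\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\epsilon\in(0,1]$, take $1/h=\lceil\epsilon^{-1/\beta}\rceil$ and $K=\lceil\log_3(1/\epsilon)\rceil$. Then $1/\epsilon\le N\le3/\epsilon$ and $\delta\le C\epsilon$. Since $\nu\le\beta\wedge1$ and $\nu\le\beta/2$, Theorem~\ref{thm:cost}(b) bounds the expected cost by
\begin{equation}\label{eq:budget}
C_1\min\big\{\epsilon^{-(\beta+d)/\beta},\ m\,\epsilon^{-(\beta+d-\nu)/\beta}\big\}.
\end{equation}
At $\epsilon=\rho$, one of the two terms in the minimum equals $B$. Hence \eqref{eq:budget} is at most $B/4$ for all $\epsilon\ge C_2\rho$, if $C_2$ is large enough. Take $\epsilon=C_2\rho$.

If $\epsilon\le1$ and $\delta\le\alpha/2$, the claims follow from Theorem~\ref{thm:valid} and from Theorem~\ref{thm:cost}(a), with $G=\vol$ or a point mass. If $\epsilon>1$, take $h=1$ and $K=0$, so that $\delta>\alpha/2$. Whenever $\delta>\alpha/2$, the algorithm returns $\Theta$ at no cost and $\rho\ge c$. The claims then hold for large enough $C$.
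\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
The modification only enlarges the sets, so \eqref{eq:valid} is preserved. Use the tuning above with $\epsilon=C_2\rho+6J(\log B)/B$, and treat the case $\delta>\alpha/2$ as before. The cost bound used Assumption~\ref{a:curve} only through \eqref{eq:avmargin}. By \eqref{eq:margin}, it now holds conditionally on the data sets.

Given the data, the costs of the cubes are independent, lie in $[0,JN]$, and have total mean at most $B/4$. Since $e^y\le1+(e-1)y$ on $[0,1]$, the total cost exceeds $B$ with probability at most
\[
\exp\Big\{\frac{(e-1)B/4-B}{JN}\Big\}\le\exp\Big\{-\frac{B\epsilon}{6J}\Big\}\le\frac1B .
\]
The modification therefore changes coverage, power and expected volume by at most $1/B$. Finally, $\rho\ge B^{-\beta/(\beta+d-\nu)}\ge1/B$, and $\beta/(\beta+d-\nu)<1$ unless $d=\nu=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
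Take $1/h=\lceil\epsilon^{-1/\beta}\rceil$ and $K=\lceil2\log_3(1/\epsilon)\rceil$. Then $4\delta+2\sigma\le C\epsilon$. By Theorem~\ref{thm:cost}(b), the expected cost is at most $C\epsilon^{-(2\beta+d-\beta\wedge1)/\beta}$. Choose $\epsilon$ so that this equals $B$ and apply Theorem~\ref{thm:valid}. The cases $\epsilon>1$ and $\delta>\alpha/2$ are handled as before.
\end{proof}

\section{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the simulators.} A data set is a single point $x\in[0,1)$. Let $f(y)=1+\frac12\cos(2\pi y)$, and let $F^0_\theta$ have density $f(x-\theta^{(1)})$, where $\theta^{(1)}$ is the first coordinate of $\theta$. Put
\[
\lambda(x;\theta):=1-\int_{-y}^{y}f,\qquad\text{where } y=\operatorname{dist}(x-\theta^{(1)},\mathbb Z).
\]
Under $F^0_\theta$ this statistic is uniform. So Assumption~\ref{a:smooth} holds, and $p=\lambda$ is $3$-Lipschitz in $\theta$. The function $u\mapsto\vol\{\theta:\lambda(x;\theta)\le u\}$ does not depend on $x$, and it is smooth on $(0,1)$ because $f\ge\frac12$. Hence Assumptions~\ref{a:curve} and \ref{a:pval} and \eqref{eq:margin} hold with some $M=M(\alpha)$.

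The oracle excludes $\theta$ exactly when $f(x-\theta^{(1)})\le f_\alpha$, for some $f_\alpha\in(\frac12,\frac32)$. Since $f'\neq0$ where $f=f_\alpha$, there is $A=A(\alpha)$ such that
\begin{equation}\label{eq:A}
\operatorname{Leb}\{y\in[0,1]:|f(y)-f_\alpha|\le t\}\le At\quad\text{for all }t>0 .
\end{equation}

Let $\kappa\in(0,1)$ be a small number, fixed at the end. The constants $C$ below do not depend on $\kappa$. Partition $\Theta$ into cubes of side $h$, where $1/h=\lceil\kappa^{-1}\rho^{-1/\beta}\rceil$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Put
\[
\eta:=c_1h^\beta,\qquad g_Q(\theta):=\eta\,\psi\big((\theta-\theta_Q)/h\big),\qquad\tau:=\kappa\eta .
\]
Let $F^Q_\theta$ have density $f(x-\theta^{(1)})\{1+g_Q(\theta)(1-2\lambda(x;\theta))\}$. Under this simulator, $F(t|\theta)=t+g_Q(\theta)t(1-t)$ for $t\in[0,1]$. So $F^Q$ satisfies Assumption~\ref{a:smooth} if $c_1=c_1(\beta,d,L)\le\frac12$ is small enough.

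Suppose that the procedure under-covers by at most $\tau$, and that all its excess expected volumes under $F^0$ are at most $\tau$. We derive a contradiction for small $\kappa$. This proves the theorem, because $\tau\ge\kappa c_1(\kappa/2)^\beta\rho$.

\medskip\noindent\emph{Step 2: errors lie near the oracle boundary.} Draw the $\theta_j^*$ independently and uniformly. Under $F^0$, the observations $X_1,\dots,X_m$ are then i.i.d.\ uniform. Let $\P_0$ be the joint law of these observations and the run of the procedure. Let $\P_Q$ be the law with the same uniform observations, but with calls answered by $F^Q$. Define the following functions of $\theta$:
\begin{gather*}
\phi_j=\I(\theta\notin\Rh_j),\qquad\phi_j^*=\I(\lambda(X_j;\theta)\le\alpha),\qquad e_j=|\phi_j-\phi_j^*|,\\
f_j=f(X_j-\theta^{(1)}),\qquad z_j=|f_j-f_\alpha|,\qquad o_j=\E_0\big[(\phi_j^*-\phi_j)f_j\,\big|\,X_{-j}\big],
\end{gather*}
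where $X_{-j}=(X_i)_{i\ne j}$. Weighting by $f_j$ gives $X_j$ the law $F^0_\theta$. So $o_j$ is $\alpha$ minus the miscoverage at $\theta$ given $X_{-j}$, and $o_j+\tau\ge0$.

We have the identity $f_\alpha(\phi_j^*-\phi_j)=e_jz_j+(\phi_j^*-\phi_j)f_j$. Also, $\E_0\int(\phi_j^*-\phi_j)\,d\theta$ is the average excess volume, which is at most $\tau$. Hence
\begin{equation}\label{eq:np}
\E_0\int e_jz_j\,d\theta+\E_0\int(o_j+\tau)\,d\theta\le\tfrac52\tau,
\end{equation}
and both terms are nonnegative.

On any probability space, if $0\le e\le1$, $z\ge0$ and $\P(z\le t)\le A't$ for all $t>0$, then
\begin{equation}\label{eq:sq}
(\E e)^2\le4A'\,\E(ez).
\end{equation}
This follows by minimizing the bound $\E e\le A't+\E(ez)/t$ over $t$.

Write $\av{\cdot}$ for the average over $\theta\in Q$. By \eqref{eq:A}, we may apply \eqref{eq:sq} to $\P_0\otimes\vol$ with $A'=A$. For fixed $X_j$, we may also apply it to the uniform law on $Q$ with $A'=A/h$. Together with \eqref{eq:np}, this gives
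\begin{equation}\label{eq:e1}
\E_0\int e_j\,d\theta\le C\sqrt\tau,\qquad\av{e_j}^2\le\min\Big\{\av{e_j},\ \frac{4A}h\av{e_jz_j}\Big\}.
\end{equation}
Since $\tau\le h^\beta$, it follows that
\begin{equation}\label{eq:diag}
\sum_Qh^d\,\E_0\av{e_j}^2\le C\min\{\sqrt\tau,\ \tau/h\}\le Ch^{\beta-\nu}.
\end{equation}

\medskip\noindent\emph{Step 3: combining the data sets.} Let $I_{jQ}$ be the indicator of the event
\[
\#\{i\ne j:z_i(\theta_Q)\le t\}\le2Amt\quad\text{for all }t>0 .
\]
It depends only on $X_{-j}$. Daniels' theorem \cite{daniels} states that, for an i.i.d.\ sample with continuous distribution function $H$ and any $\gamma\ge1$, the empirical distribution function is at most $\gamma H$ everywhere with probability $1-1/\gamma$. With \eqref{eq:A}, this gives $\E I_{jQ}\ge\frac12$. (If $m=1$, then $I_{jQ}=1$.)

The function $f$ is $\pi$-Lipschitz, so $|z_i(\theta)-z_i(\theta_Q)|\le2h$ on $Q$. When $I_{jQ}=1$, we therefore have for all $t\ge0$
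\begin{equation}\label{eq:others}
\sum_{i\ne j}\av{\I(z_i\le t)}\le\min\{1,At/h\}\cdot2Am(t+2h)\le Cmt .
\end{equation}

Put $\Delta_Q:=m^{-1}\sum_jI_{jQ}\av{e_j}$ and expand its square. Write each cross term as a double average of $e_j(\theta)e_i(\theta')$. Split it according to whether $z_i(\theta')\le z_j(\theta)$ or the reverse. By symmetry, and by \eqref{eq:others} with $t=z_j(\theta)$,
\[
\sum_j\sum_{i\ne j}I_{jQ}I_{iQ}\av{e_j}\av{e_i}\le2\sum_jI_{jQ}\,h^{-d}\!\int_Qe_j(\theta)\sum_{i\ne j}\av{\I(z_i\le z_j(\theta))}\,d\theta\le Cm\sum_j\av{e_jz_j}.
\]
Using \eqref{eq:np} for these terms and \eqref{eq:diag} for the diagonal terms, we obtain
\begin{equation}\label{eq:S}
\sum_Qh^d\,\E_0\Delta_Q^2\le C\big(h^\beta+h^{\beta-\nu}/m\big).
\end{equation}

\medskip\noindent\emph{Step 4: coverage forces a reaction to each perturbation.} Let $\omega_j=f_j\{1+\eta(1-2\lambda(X_j;\theta))\}$, so that $0\le\omega_j\le3$. For $\theta\in Q$, this is the density of $F^Q_\theta$ at $X_j$. Define
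\[
Y_Q:=\frac1m\sum_jI_{jQ}\av{(\phi_j-\phi_j^*)\,\omega_j},\qquad\text{so that}\quad|Y_Q|\le3\Delta_Q\le3 .
\]
For $\theta\in Q$, coverage under $F^Q$ gives $\E_Q[\phi_j\omega_j|X_{-j}]\le\alpha+\tau$. On the other hand, $\E_Q[\phi_j^*\omega_j|X_{-j}]=\alpha+\eta\alpha(1-\alpha)$. Since $\E I_{jQ}\ge\frac12$,
\[
\E_QY_Q\le\tau-\tfrac12\eta\alpha(1-\alpha).
\]
Under $\P_0$, use $I_{jQ}o_j\le o_j+\tau$ and $|\omega_j-f_j|\le\frac32\eta$. Then \eqref{eq:np} and \eqref{eq:e1} give
\[
\sum_Qh^d\,\E_0Y_Q\ge-\frac1m\sum_j\E_0\int\big(o_j+\tau+\tfrac32\eta e_j\big)\,d\theta\ge-C(\tau+\eta\sqrt\tau).
\]
As $\tau=\kappa\eta$ and $\eta\le1$, subtracting yields
\begin{equation}\label{eq:gap}
\sum_Qh^d\,(\E_0Y_Q-\E_QY_Q)\ge\eta\big\{\tfrac12\alpha(1-\alpha)-C\sqrt\kappa\big\}.
\end{equation}

\medskip\noindent\emph{Step 5: the budget limits the reaction.} For $|y|\le\frac12$ we have $-\log(1+y)\le-y+y^2$. Hence $\mathrm{KL}(F^0_\theta\|F^Q_\theta)\le g_Q(\theta)^2$. Let $N_Q$ count the calls made at points where $g_Q\ne0$. Each point lies in the support of at most $3^d$ of the functions $g_Q$, so $\sum_Q\E_0N_Q\le3^dB$.

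The log-likelihood ratio of $\P_0$ to $\P_Q$ is a sum of bounded terms, one per call, and the expected number of calls is finite. Optional stopping therefore gives $\mathrm{KL}(\P_0\|\P_Q)\le\eta^2\E_0N_Q$. Let $p_0,p_Q$ be densities of the two laws, and put $H_Q^2:=\int(\sqrt{p_Q}-\sqrt{p_0})^2$. Since $H_Q^2\le\mathrm{KL}(\P_0\|\P_Q)$,
\[
\sum_Qh^dH_Q^2\le C\eta^2h^dB .
\]
The identity $p_Q-p_0=(\sqrt{p_Q}-\sqrt{p_0})^2+2\sqrt{p_0}(\sqrt{p_Q}-\sqrt{p_0})$ and the Cauchy--Schwarz inequality give
\[
|\E_QY_Q-\E_0Y_Q|\le3H_Q^2+6H_Q\,(\E_0\Delta_Q^2)^{1/2}.
\]
Sum over $Q$, apply Cauchy--Schwarz again, and use \eqref{eq:S} and $\eta\le h^\beta$. With $W:=Bh^{\beta+d}+Bh^{\beta+d-\nu}/m$, we get
\begin{equation}\label{eq:react}
\sum_Qh^d\,|\E_QY_Q-\E_0Y_Q|\le C\eta\,(W+\sqrt W).
\end{equation}
Because $h\le\kappa\rho^{1/\beta}$, definition \eqref{eq:rate} gives $W\le\kappa^{\beta+d}+\kappa^{\beta+d-\nu}\le2\kappa$. Comparing \eqref{eq:gap} with \eqref{eq:react} yields $\alpha(1-\alpha)\le C\sqrt\kappa$. This is false for small enough $\kappa=\kappa(\alpha,\beta,d,L)$.
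\end{proof}

\end{document}
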